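# Generic Distributed Surrounding of Nonconvex Compact Targets with Rotation Adjacency Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lou and Hong introduced a projection controller that makes agents surround a convex planar target. We study this controller, with consistent rotation weights, for an arbitrary compact target in $\mathbb R^m$, where the projection may be discontinuous. Solutions that use only true nearest points exist from every initial state. Suppose the communication graph is a fixed strongly connected digraph, or an undirected, uniformly jointly connected switching graph with a dwell time. Then, for almost every desired pattern and almost every initial state, every solution achieves surrounding. The positions converge exponentially unless the agents approach the target, which an explicit initial condition excludes. For general uniformly jointly strongly connected digraphs and every pattern, almost every initial state has a solution whose time-averaged error is $O(1/\log t)$, and a slowly sampled controller approaches the desired formations from every initial state. With at least three agents, the original controller succeeds for all solutions and all such switching graphs if and only if the target is convex.

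## I. Introduction

Many multi-agent tasks require the agents to be placed relative to a set. Examples include aggregation into a convex region [3] and the enclosure of stationary leaders [4]. Lou and Hong [1] asked that the agents reach equal distances from a planar target, with prescribed angles between their projection vectors. They solved this problem for compact convex targets and uniformly jointly strongly connected digraphs. For undirected switching graphs and fixed digraphs, they also found initial states that keep the final distance positive, and they proposed an extension to higher dimensions. Proskurnikov and Cao [2] later allowed weighted graphs and removed the dwell time, still for convex planar targets.

Both analyses use the continuity of the projection, which preserves an agreement between two agents while their link is down. However, the projection onto a coastline, a building with a recess, or a group of separate objects is discontinuous. Even the existence of solutions is then unclear. We know of no earlier analysis of this controller for nonconvex targets.

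Our aim is to determine how much of the theory survives when the target is only assumed to be compact. Two mechanisms take the place of continuity. First, a jump of the nearest point made at low speed expands phase-space volume by a large factor, so typical trajectories cannot make such jumps often. Second, for typical data, every formation that the agents can approach is nondegenerate, however irregular the target is.

The contributions are the following.

1. On fixed strongly connected digraphs and on undirected uniformly jointly connected graphs, we prove surrounding of every compact target for almost every pattern and initial state. The convergence is exponential when the final distance is positive (Theorem 4).
2. On all uniformly jointly strongly connected digraphs and for every pattern, we obtain from almost every initial state a solution that surrounds in time average (Theorem 3). A sampled controller approaches the set of formations from every initial state (Theorem 5).
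3. We prove that solutions always exist (Theorem 1), and that with at least three agents convexity is exactly what excludes exceptional solutions under switching (Theorem 2).

Several ingredients come from earlier work. The dissipation identity is that of [2], and the existence proof adapts an energy argument of Bressan, Cellina and Colombo [5]. The uniqueness argument follows the theory of expansive flows of Lions and Seeger [6]. Our volume estimate is in the spirit of Ruelle's entropy production inequality [7]. The genericity proof combines the rectifiability of normal bundles [8] with a Sard argument, as used for smooth optimization problems in [9].

Section II contains the preliminaries and the formulation, and Section III the results and their proofs. Section IV gives explicit examples, and Section V concludes.

*Notation*: $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product; $|z|_X$ is the distance from $z$ to $X$; $\operatorname{conv}$ is the convex hull; $SO(m)$ is the rotation group; $\iota=\sqrt{-1}$. "Null" and "almost every" (a.e.) refer to Lebesgue or Haar measure. The letter $C$ denotes constants that may change from line to line but do not depend on time or on approximation indices.

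## II. Preliminaries and Formulation

### A. Preliminaries

Let $\mathcal G_\sigma$ be a switching digraph without self-loops on $\{1,\dots,n\}$, $n\ge2$. We put $a_{ij}(t)=1$ if agent $i$ receives from agent $j$ at time $t$, and $a_{ij}(t)=0$ otherwise. The neighbor set is $\mathcal N_i(t)$, and the Laplacian is defined by $(L(t)\xi)_i=\sum_ja_{ij}(t)(\xi_i-\xi_j)$.

Throughout, the switching moments are at least $\tau>0$ apart and $\mathcal G_\sigma$ is *uniformly jointly strongly connected* (UJSC). This means that, for some $T>0$, its union over each interval $[t,t+T)$ is strongly connected. By adding fictitious moments, we may assume that the graph is constant on intervals $I_k=[t_k,t_{k+1})$ with $t_0=0$ and $\tau\le t_{k+1}-t_k\le2\tau$. With $B=\lceil T/\tau\rceil$, the union over each *window* $J_k=[t_k,t_{k+B})$ is strongly connected.

We call $\mathcal G_\sigma$ *balanced* if there is a constant positive vector $\alpha$ with $\sum_i\alpha_i=1$ and $\alpha^TL(t)\equiv0$. Undirected switching graphs and fixed strongly connected digraphs are balanced in this sense.

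Let $X\subset\mathbb R^m$, $m\ge2$, be any nonempty compact set. Let $P_X(z)$ be the set of points of $X$ nearest to $z$, and let $G(z)=z-P_X(z)$ be the set of *projection vectors*. The map $G$ has a closed graph and compact values. Define
$$f(z)=\tfrac12|z|_X^2,\qquad \varphi(z)=\tfrac12|z|^2-f(z)=\max_{p\in X}\big(\langle p,z\rangle-\tfrac12|p|^2\big).$$
The function $\varphi$ is convex and Lipschitz, with subdifferential $\operatorname{conv}P_X$. Since $f(z')\le\frac12|z'-p|^2$ for $p\in X$,
$$f(z')\le f(z)+\langle g,z'-z\rangle+\tfrac12|z'-z|^2,\qquad g\in\operatorname{conv}G(z).\tag{1}$$
Adding two such inequalities gives
$$\langle g-g',z-z'\rangle\le|z-z'|^2,\qquad g\in\operatorname{conv}G(z),\ g'\in\operatorname{conv}G(z').\tag{2}$$
If $z(t)$ is absolutely continuous, then taking $z'=z(t\pm h)$ in (1) shows that, for a.e. $t$,
$$\tfrac{d}{dt}f(z(t))=\langle g,\dot z(t)\rangle\quad\text{for all }g\in\operatorname{conv}G(z(t)).\tag{3}$$

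We use the following known results.

**Lemma 1.**

(a) (Motzkin; see [10].) $P_X$ is single-valued everywhere if and only if $X$ is convex. In that case it is nonexpansive.

(b) (Mignot [11], applied to $\partial\varphi$.) There is a null set $\Sigma\subset\mathbb R^m$ with the following property. For each $z\notin\Sigma$, the set $G(z)$ is a singleton $\{g\}$, and there is a matrix $H$ such that $\sup_{g'\in G(z')}|g'-g-H(z'-z)|=o(|z'-z|)$ as $z'\to z$.

(c) ([12].) A Lipschitz map from a subset of $\mathbb R^D$ into $\mathbb R^D$ has a Lipschitz extension to $\mathbb R^D$. The extension is differentiable a.e. and sends null sets to null sets. The image of the points with singular derivative is null, and a.e. point has at most countably many preimages.

(d) ([13], Ch. 1.) Let $z(\cdot)$ be continuous on a compact interval and let $g^\nu\to g$ weakly in $L^2$. Suppose $g^\nu(t)\in\operatorname{conv}\bigcup_{|z'-z(t)|\le\rho_\nu}G(z')$ with $\rho_\nu\to0$. Then $g(t)\in\operatorname{conv}G(z(t))$ a.e.

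(e) ([13], Ch. 2.) Consider an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth. Its attainable set at a given time is compact and connected, and is upper semicontinuous in the initial point.

### B. Problem Formulation

A *pattern* is a tuple $Q=(Q_1,\dots,Q_n)\in SO(m)^n$, with weights $W_{ij}=Q_i^TQ_j$. For $m=2$ these are the consistent complex weights of [1]. The agents have positions $x_i\in\mathbb R^m$ and follow the controller of [1]:
$$\dot x_i=\sum_{j\in\mathcal N_i(t)}(W_{ij}g_j-g_i),\qquad g_i(t)\in G(x_i(t)).\tag{4}$$
A *solution* consists of a locally absolutely continuous $x$ and a measurable $g$ on $[0,\infty)$ that satisfy the inclusion for all $t$ and the equation for a.e. $t$. Ties between nearest points may therefore be broken arbitrarily. If only $g_i\in\operatorname{conv}G(x_i)$ is required, we speak of a *relaxed solution*.

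With $y_i=Q_ix_i$ and $v_i=Q_ig_i$, the system becomes
$$\dot y_i=\sum_ja_{ij}(t)(v_j-v_i).\tag{5}$$
Define the total error and the error on active links by
$$\Delta(t)=\max_{i,j}|v_i-v_j|,\qquad \delta(t)=\max_{i,j}a_{ij}(t)|v_i-v_j|.$$

**Definition 1.** A solution *achieves surrounding* if $\Delta(t)\to0$ as $t\to\infty$ outside a null set of times. A state $x$ is a *formation* if the sets $Q_iG(x_i)$ have a common element. The norm of that element is the *distance* of the formation. The set of formations is denoted by $\mathcal F$.

**Remark 1.** As in [1], the definition allows the final distance to be zero. The case of a positive final distance is called the *consistent case*. Relaxed solutions serve only as a tool, because they can rest at unequal distances from $X$ (Section IV).

## III. Main Results

We address three questions. (i) In what sense does (4) surround a nonconvex target? (ii) When do the agents settle in a formation at a positive distance? (iii) Can a modified controller avoid all exceptional cases?

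We first check that formations and solutions exist.

**Theorem 1.** (i) For each $g\in\mathbb R^m$ there is a point $z$ with $G(z)=\{g\}$. Hence every pattern has formations at every distance.

(ii) System (4) has a solution from every initial state.

*Proof:* (i) Let $p$ maximize $\langle g,\cdot\rangle$ on $X$. Then $|p+g-p'|^2\ge|g|^2+|p-p'|^2$ for all $p'\in X$, so $z=p+g$ works.

(ii) It suffices to work on the closure $[a,b]$ of one interval $I_k$. We treat the strongly connected components in turn, each after those from which it receives. On a component $\mathcal C$, equation (5) reads
$$\dot y=-Mv+h(t),\qquad (Mv)_i=\sum_{j\in\mathcal C}a_{ij}(v_i-v_j)+\kappa_iv_i.$$
Here $\kappa_i$ counts the neighbors outside $\mathcal C$, and $h$ is a known bounded measurable function. Let $\pi$ be a positive left null vector of the Laplacian of the subgraph on $\mathcal C$. Then
$$q(v):=\sum_i\pi_i\langle v_i,(Mv)_i\rangle=\tfrac12\sum_{i,j\in\mathcal C}\pi_ia_{ij}|v_i-v_j|^2+\sum_i\pi_i\kappa_i|v_i|^2,$$
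and so $|Mv|^2\le Cq(v)$.

Divide $[a,b]$ into $\nu$ equal cells. Construct $x^\nu$ by freezing, on each cell, a vector $v_i^\nu\in Q_iG(x_i^\nu)$ chosen at its left endpoint. Since $G$ has linear growth, these curves are uniformly Lipschitz. Along a subsequence, $x^\nu\to x$ uniformly and $v^\nu\to\bar v$ weakly in $L^2$. The limit satisfies $\dot y=-M\bar v+h$, and Lemma 1(d) gives $\bar v_i\in Q_i\operatorname{conv}G(x_i)$.

Put $V=\sum_{i\in\mathcal C}\pi_if(x_i)$. Summing (1) over the cells gives
$$V(x^\nu(b))-V(x(a))\le\int_a^b\Big(\sum_i\pi_i\langle v_i^\nu,h_i\rangle-q(v^\nu)\Big)dt+O(1/\nu).$$
By (3), the pair $(x,\bar v)$ satisfies the same relation with equality and no remainder. Hence $\limsup\int q(v^\nu)\le\int q(\bar v)$. Together with weak convergence, this yields $\int q(v^\nu-\bar v)\to0$.

Along a further subsequence, therefore, $Mv^\nu(t)\to M\bar v(t)$ for a.e. $t$. At such a time, any cluster point $v$ of $v^\nu(t)$ satisfies $v_i\in Q_iG(x_i(t))$ and $Mv=M\bar v(t)$. Filippov's measurable selection lemma [13] provides a measurable $v(t)$ with these two properties, as required. □

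### A. Set Surrounding

The basic dissipation estimate does not need convexity.

**Lemma 2.** Every solution is bounded, the distances $|x_i(t)|_X$ tend to a common limit $r^*$, and $\int_0^\infty\delta^2dt<\infty$.

*Proof:* Let $d_i=f(x_i)=\frac12|v_i|^2$. By (3) and (5),
$$\dot d_i=\sum_ja_{ij}(d_j-d_i)-D_i,\qquad D_i=\tfrac12\sum_ja_{ij}|v_i-v_j|^2.\tag{6}$$
Let $\Gamma(t,s)$ be the stochastic transition matrix of $\dot\xi=-L(t)\xi$. Over $I_k$ it dominates $e^{-2n\tau}(I+\tau A_k)$ entrywise, where $A_k$ is the adjacency matrix. Multiplying over $n-1$ successive disjoint windows gives constants $T_1,\beta>0$ such that all entries of $\Gamma(t,s)$ are at least $\beta$ when $t-s\ge T_1$. Moreover,
$$0\le d(t)=\Gamma(t,s)d(s)-\int_s^t\Gamma(t,s')D(s')\,ds'.$$
Thus $\max_id_i$ is non-increasing, and $\frac\beta2\int_0^\infty\delta^2dt\le\max_id_i(0)$. Finally,
$$\max_id_i(s+T_1)\le\max_id_i(s)-\beta\big(\max_id_i(s)-\min_id_i(s)\big),$$
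so all the $d_i$ have the same limit. □

Put $\varepsilon_k=(\int_{J_k}\delta^2dt)^{1/2}$. Lemma 2 and the bound $|\dot x_i|\le n\delta$ give
$$\sum_k\varepsilon_k^2<\infty,\qquad |x(s)-x(t)|\le C\varepsilon_k\quad(s,t\in\overline{J_k}).\tag{7}$$
Let $o_k=\max_i\sup_{s,t\in J_k}|v_i(s)-v_i(t)|$. Each arc of the union graph over $J_k$ is active at some time when $\delta\le\varepsilon_k/\sqrt\tau$. Summing along paths, we obtain
$$\Delta(t)\le n\big(\varepsilon_k/\sqrt\tau+2o_k\big),\qquad t\in J_k.\tag{8}$$
This inequality holds for any measurable $v$, whether or not it comes from (4).

We also need an estimate backward in time.

**Lemma 3.** Suppose the graph is constant and undirected on $[s,t]$, and put $\mathbf L=L\otimes I_m$. Any two relaxed solutions with $y(s)-y'(s)\in\operatorname{range}\mathbf L$ satisfy
$$|y(s)-y'(s)|\le Ce^{C(t-s)}|y(t)-y'(t)|.\tag{9}$$

*Proof:* The difference $w=y-y'$ stays in $\operatorname{range}\mathbf L$, where the pseudoinverse $\mathbf L^+$ is positive definite. By (2),
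$$\tfrac{d}{dt}\tfrac12\langle w,\mathbf L^+w\rangle=-\langle w,v-v'\rangle\ge-|w|^2.$$
Gronwall's inequality gives (9). □

The next theorem concerns all solutions. It shows that convexity matters when the graph switches.

**Theorem 2.** Fix any pattern.

(i) On a fixed strongly connected digraph, every solution satisfies $\int_0^\infty\Delta^2dt<\infty$ and $|x(t)|_{\mathcal F}\to0$. If the fixed graph is undirected, every solution achieves surrounding.

(ii) Let $n\ge3$. Every solution under every UJSC graph achieves surrounding if and only if $X$ is convex.

*Proof:* (i) Here $\Delta\le n\delta$, so $\Delta\in L^2$. If $s_l\to\infty$ and $x(s_l)\to x^*$, choose $s_l'\in[s_l,s_l+1]$ with $\Delta(s_l')\to0$. By (7), $x(s_l')\to x^*$. The closed graph of $G$ then gives $x^*\in\mathcal F$.

For an undirected graph, apply (9) to $y$ and its time shift $y(\cdot+h)$. Average over $t\in[s,s+1]$, divide by $h$, and let $h\downarrow0$. For a.e. $s$ this gives
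$$\Delta(s)\le C|\mathbf Lv(s)|=C|\dot y(s)|\le C\int_s^{s+1}|\dot y|\,dt,$$
and the right side tends to zero.

(ii) If $X$ is convex, Lemma 1(a) and (7) give $o_k\le C\varepsilon_k$. Then $\Delta\to0$ by (8), as in [1].

If $X$ is not convex, some set $G(z)$ contains two different vectors $g^+$ and $g^-$. Put $x_2=z$. By Theorem 1(i), choose the other positions so that $Q_1G(x_1)=\{Q_2g^+\}$ and $Q_iG(x_i)=\{Q_2g^-\}$ for $i\ge3$. Alternate periodically between the undirected edge $\{1,2\}$ and the undirected path $2,3,\dots,n$. Let agent 2 select $g^+$ on the first graph and $g^-$ on the second. All agents remain at rest, and $\Delta\equiv|g^+-g^-|$. □

Section IV shows that failure can also occur regardless of the tie-breaking rule. The following volume argument limits such behavior.

**Theorem 3.** Fix any compact $X$, any pattern and any UJSC graph.

(i) From a.e. initial state there is a solution such that each agent has a unique nearest point for a.e. $t$, and
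$$\frac1t\int_0^t\Delta(s)\,ds=O\Big(\frac1{\log t}\Big)\qquad(t\to\infty).\tag{10}$$

(ii) If $\mathcal G_\sigma$ is undirected, then for a.e. initial state this trajectory is the only one, even among relaxed solutions.

*Proof:* (i) *Step 1: smoothing and volume.* Let $\varphi^\nu$ be the convolution of $\varphi$ with a smooth even probability density supported in the ball of radius $1/\nu$. In (4), replace $G(z)$ by its local average $z-\nabla\varphi^\nu(z)$. Let $\Phi_t^\nu$ be the resulting flow, and mark quantities along it with the superscript $\nu$. Define
$$\lambda^\nu(t)=\sum_i|\mathcal N_i(t)|\operatorname{tr}\nabla^2\varphi^\nu(x_i^\nu(t))\ge0,\qquad \Lambda^\nu(t)=\int_0^t\lambda^\nu ds.$$
The divergence of the smoothed field is $\lambda^\nu-m\sum_i|\mathcal N_i|$. Liouville's formula therefore gives
$$\det D\Phi_t^\nu\ge\exp\big(\Lambda^\nu(t)-mn^2t\big).\tag{11}$$

Choose open sets containing $\Sigma$ whose measures are summable, and let $\chi$ be the sum of their indicator functions. Then $\chi$ is integrable, lower semicontinuous, and infinite on $\Sigma$.

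Fix a ball $\mathcal B$ of initial states. By linear growth, $\Phi_t^\nu(\mathcal B)$ lies in a ball of radius $Ce^{Ct}$. A change of variables and (11) give a constant $\gamma>0$ such that
$$\int_{\mathcal B}\Big(e^{\Lambda^\nu(t)}+\sum_i\chi(x_i^\nu(t))\Big)dx(0)\le Ce^{\gamma t}.$$
Hence the functions
$$S^\nu(x(0))=\int_0^\infty e^{-(\gamma+1)t}\Big(e^{\Lambda^\nu(t)}+\sum_i\chi(x_i^\nu(t))\Big)dt$$
have uniformly bounded integrals over $\mathcal B$. By Fatou's lemma, $\liminf_\nu S^\nu<\infty$ at a.e. initial state.

*Step 2: the limit solution.* Fix such a state. Pass to a subsequence along which $S^\nu$ is bounded and $x^\nu\to x$ locally uniformly. Since $\Lambda^\nu$ is non-decreasing, the bound on $S^\nu$ implies $\Lambda^\nu(t)\le C(1+t)$.

Fatou's lemma and lower semicontinuity give $\chi(x_i(t))<\infty$, and hence $x_i(t)\notin\Sigma$, for a.e. $t$. At these times $g_i^\nu(t)$ converges to the only element $g_i(t)$ of $G(x_i(t))$. At the remaining times choose any element. By dominated convergence, $(x,g)$ is a solution and $\varepsilon_k^\nu\to\varepsilon_k$ for each $k$.

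*Step 3: the error on a window.* The Hessian of $\varphi^\nu$ is positive semidefinite, so its norm is at most its trace. Since $|\dot x_i^\nu|\le|\mathcal N_i|\delta^\nu$, we have, a.e. on each $I_l$,
$$|\dot\delta^\nu|\le\sum_i|\dot v_i^\nu|\le(n^2+\lambda^\nu)\delta^\nu.$$
Put $b_k^\nu=\int_{J_k}(n^2+\lambda^\nu)dt$. On each $I_l\subset J_k$, Gronwall's inequality in both time directions gives $\sup_{I_l}\delta^\nu\le e^{b_k^\nu}\inf_{I_l}\delta^\nu$. It follows that
$$\sup_{J_k}\delta^\nu\le e^{b_k^\nu}\varepsilon_k^\nu/\sqrt\tau,\qquad o_k^\nu\le b_k^\nu\sup_{J_k}\delta^\nu.$$
By a diagonal argument, we may assume that $b_k^\nu\to b_k$ for every $k$. Applying (8) and passing to the limit gives
$$\Delta(t)\le Ce^{2b_k}\varepsilon_k\ \text{ a.e. on }J_k,\qquad \sum_{k<N}b_k\le CN.\tag{12}$$

Among the indices $k<N$, only $O(N/\log N)$ have $b_k>\frac18\log N$. By (7), only $O(N^{2/3})$ have $\varepsilon_k>N^{-1/3}$. For all other indices, (12) gives $\Delta\le CN^{-1/12}$ a.e. on $I_k$. Since $\Delta$ is bounded, (10) follows.

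(ii) On $I_k$, every relaxed solution $y$ stays in one translate of $\operatorname{range}\mathbf L$. By Lemma 3, within this translate the map $y(t_{k+1})\mapsto y(t_k)$ is well defined and Lipschitz. By Lemma 1(c), a.e. starting point in the translate has at most countably many endpoints. The endpoints form a connected set by Lemma 1(e), so there is exactly one. Lemma 3 then determines the whole trajectory on $I_k$.

Let $Z_k$ be the set of states at time $t_k$ that have more than one endpoint. It is a Borel set by the upper semicontinuity in Lemma 1(e), and it is null by Fubini's theorem.

Suppose the relaxed solution is unique on $[0,t_k]$ for a.e. $x(0)$. By Lemma 1(d), the smoothed trajectories converge to it. For every open $U\supset Z_k$, Fatou's lemma and (11) give
$$\operatorname{vol}\{x(0):x(t_k)\in U\}\le e^{mn^2t_k}\operatorname{vol}U.$$
Hence $x(t_k)\notin Z_k$ for a.e. $x(0)$, and uniqueness extends to $[0,t_{k+1}]$. Induction on $k$ completes the proof. □

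**Remark 2.** The inconsistent case of [1] also persists. On a fixed strongly connected digraph, take arbitrary rotations $W_{ij}$ such that the equations $g_i=W_{ij}g_j$ on the arcs force $g=0$. Along any solution, the function $F=\sum_i\alpha_if(x_i)$ satisfies
$$\dot F=-\tfrac12\sum_{i,j}\alpha_ia_{ij}|g_i-W_{ij}g_j|^2\le-F/C.$$
The agents thus approach $X$ exponentially.

### B. Consistent Case

Let $\mathcal G_\sigma$ be balanced with vector $\alpha$. By (5), the quantity
$$c(x)=\sum_i\alpha_iQ_ix_i$$
is conserved. Let $K=\{\sum_i\alpha_iQ_ip_i:p_i\in X\}$, which is a compact set.

The next lemma shows that typical formations are nondegenerate. It requires no regularity of $X$.

**Lemma 4.** There is a null set $\mathcal Z\subset SO(m)^n\times\mathbb R^m$, depending only on $X$ and $\alpha$, with the following property. Let $x^*$ be a formation for $Q$ with positive distance, and suppose $(Q,c(x^*))\notin\mathcal Z$. Then $x_i^*\notin\Sigma$ for all $i$. Moreover, there is a constant $C$ such that
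$$|x-x^*|\le C\max_{i,j}|Q_ig_i-Q_jg_j|\tag{13}$$
for all $x$ near $x^*$ with $c(x)=c(x^*)$ and all choices $g_i\in G(x_i)$.

*Proof:* For $\rho>0$, let $N_\rho$ be the set of pairs $(p,u)$ with $p\in X$, $|u|=1$ and
$$\langle u,p'-p\rangle\le|p'-p|^2/(2\rho)\quad\text{for all }p'\in X.\tag{14}$$
This condition is equivalent to $p\in P_X(p+\rho u)$. The sets $N_\rho$ are compact and shrink as $\rho$ grows.

*Step 1: coordinates on $N_\rho$.* Take $(p,u),(p',u')\in N_\rho$, and put $a=p'-p$, $b=u'-u$ and $w=a+\rho b/4$. Using (14) for both pairs, we get
$$\langle a,b\rangle\ge-|a|^2/\rho,\qquad |\langle u,a\rangle|\le|a|^2/(2\rho)+|a||b|.$$
Also $|\langle u,b\rangle|=|b|^2/2$. Therefore
$$|w|^2\ge\tfrac12|a|^2+\tfrac{\rho^2}{16}|b|^2,\qquad |\langle u,w\rangle|\le C|w|^2.$$
If both pairs are close enough to a given $(p_0,u_0)$, it follows that $|\langle u_0,w\rangle|\le|w|/2$. Hence the orthogonal projection $\xi$ of $p+\rho u/4$ onto $u_0^\perp$ is a bi-Lipschitz coordinate. It maps a relative neighborhood in $N_\rho$ onto a subset of $\mathbb R^{m-1}$.

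*Step 2: irregular points have null coordinates.* In such a chart, we claim that
$$Y=\{(\xi,r):r>0,\ (p,u)\in N_r,\ p+ru\in\Sigma\}$$
is null in $\mathbb R^m$. For each $\xi$, at most one $r$ is maximal subject to $(p,u)\in N_r$. The pairs with maximal $r$ form a Borel set, which is null by Fubini's theorem.

Every other pair in $Y$ satisfies $r\ge1/l$ and $(p,u)\in N_{(1+1/l)r}$ for some integer $l$. For two such pairs with the same $l$, put $z=p+ru$ and $z'=p'+r'u'$. Then (14) gives
$$\langle z'-z,p'-p\rangle\ge|p'-p|^2/(l+1).$$
So $p$, and with it $r$, $u$ and $\xi$, is a Lipschitz function of $z$. Since $z$ ranges over a subset of the null set $\Sigma$, the claim follows from Lemma 1(c).

*Step 3: a map between spaces of equal dimension.* Let $E_\rho$ be the set of tuples $\omega=((p_i,u_i,Q_i)_{i\le n},r)$ such that
$$(p_i,u_i)\in N_\rho,\qquad Q_i\in SO(m),\qquad r>0,\qquad Q_1u_1=\dots=Q_nu_n.$$
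Define the locally Lipschitz map
$$\Psi(\omega)=\Big(Q,\ \sum_i\alpha_iQ_i(p_i+ru_i)\Big)\in SO(m)^n\times\mathbb R^m.$$

Fix a unit vector $e$. Locally, choose rotations $R_i(u)$, smooth in $u$, with $R_i(u)e=u$. The constraint $Q_iu_i=Q_1u_1$ says that
$$S_i=R_1(u_1)^TQ_1^TQ_iR_i(u_i)$$
fixes $e$, so $S_i$ lies in a copy of $SO(m-1)$. Conversely, $Q_i$ can be recovered from $S_i$, $Q_1$, $u_1$ and $u_i$. Thus $(\xi_1,\dots,\xi_n,r,Q_1,S_2,\dots,S_n)$ are local bi-Lipschitz coordinates on $E_\rho$. Their number is
$$D=n(m-1)+1+\tbinom m2+(n-1)\tbinom{m-1}2=n\tbinom m2+m,$$
which equals the dimension of $SO(m)^n\times\mathbb R^m$.

For each rational $\rho$, cover $E_\rho$ by countably many relatively open charts in which $\Psi$ is a Lipschitz map from a subset of $\mathbb R^D$ into $\mathbb R^D$. Extend these maps by Lemma 1(c). Call a point of a chart *bad* if the extension has no invertible derivative there, or if some $(\xi_i,r)$ lies in the corresponding set $Y$. By Step 2 and Lemma 1(c), the image of the bad points is null. Let $\mathcal Z$ be the union of all these images.

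*Step 4: the error bound.* Let $x^*$ be as in the statement, and take a positive rational $\rho$ smaller than its distance. The formation determines a point $\omega^*\in E_\rho$ with $\Psi(\omega^*)=(Q,c(x^*))$. This point is not bad. Hence $x_i^*\notin\Sigma$, and
$$|\omega-\omega^*|\le C|\Psi(\omega)-\Psi(\omega^*)|\quad\text{for }\omega\in E_\rho\text{ near }\omega^*.$$

Take $x$ near $x^*$ with $c(x)=c(x^*)$. Write $g_i=r_iu_i$ with $r_i=|g_i|$, put $p_i=x_i-g_i$, and let $\Delta$ be the maximum in (13). Since each $G(x_i^*)$ is a singleton, all these quantities are close to their values at $x^*$. In particular $r_i>\rho$, so $(p_i,u_i)\in N_\rho$. We also have
$$|r_i-r_1|\le\Delta,\qquad |Q_iu_i-Q_1u_1|\le2\Delta/\rho.$$
Composing $Q_i$ with a plane rotation gives $Q_i'$ with $Q_i'u_i=Q_1u_1$ and $|Q_i'-Q_i|\le C\Delta$.

Now $\omega=((p_i,u_i,Q_i')_i,r_1)$ lies in $E_\rho$ and is close to $\omega^*$. Because $c(x)=c(x^*)$, it satisfies $|\Psi(\omega)-\Psi(\omega^*)|\le C\Delta$. Thus $|\omega-\omega^*|\le C\Delta$. Together with $|r_i-r_1|\le\Delta$, this gives (13). □

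We can now prove the main result.

**Theorem 4.** Let $X\subset\mathbb R^m$ be any nonempty compact set. Let the communication graph be a fixed strongly connected digraph or an undirected UJSC graph. For a.e. pattern, and then for a.e. initial state, every solution of (4) has the following properties.

(i) It achieves surrounding.

(ii) Its final distance satisfies $r^*\ge|c(x(0))|_K$. In particular, the consistent case occurs if $c(x(0))\notin K$.

(iii) If $r^*>0$, then $x(t)$ converges exponentially to a formation in which every agent has a unique nearest point, and $\Delta(t)\to0$ exponentially.

For any other balanced UJSC graph, the same conclusions hold for the solution given by Theorem 3(i).

*Proof:* We have $c(x)-\sum_i\alpha_iv_i\in K$, so $|c(x(0))|_K\le\sum_i\alpha_i|x_i(t)|_X\to r^*$. This proves (ii), in fact for all patterns and initial states. If $r^*=0$, then (i) is immediate. It remains to prove (iii), so let $r^*>0$.

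The linear map $c$ is onto. By Fubini's theorem, for a.e. $Q$ and a.e. $x(0)$ we have $(Q,c(x(0)))\notin\mathcal Z$.

The solution has a limit point $x^*\in\mathcal F$. For a fixed graph this follows from Theorem 2(i). For a switching graph it follows, for a.e. $x(0)$, from Theorem 3, because (10) provides times tending to infinity along which $\Delta\to0$. The distance of $x^*$ is $r^*$ and $c(x^*)=c(x(0))$, so Lemma 4 applies.

Put $e_k=|x(t_k)-x^*|$. By (7), $\liminf_ke_k=0$. Given $\eta\in(0,1)$, Lemma 1(b) yields
$$|g-g'|\le C|z-z'|+\eta\big(|z-x_i^*|+|z'-x_i^*|\big)$$
for $z,z'$ close enough to $x_i^*$, $g\in G(z)$ and $g'\in G(z')$, with $C$ independent of $\eta$. Hence $o_k\le C\varepsilon_k+2\eta e_k$ when $e_k$ and $\varepsilon_k$ are small. By (13) and (8),
$$e_k\le C\Delta(t_k)\le C\varepsilon_k+C\eta e_k.$$
Choosing $\eta$ small, we obtain $\theta>0$ such that
$$e_k\le C\varepsilon_k\quad\text{whenever }e_k\le\theta\text{ and }\varepsilon_k\le\theta.\tag{15}$$
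In that event (7) also gives $e_{k+1}\le C\varepsilon_k$. Since $\varepsilon_k\to0$ and $\liminf e_k=0$, induction shows that $e_k\le\theta$ for all large $k$. By (15), $x(t)\to x^*$.

For the rate, let $F(x)=\sum_i\alpha_if(x_i)$ and $F_k=F(x(t_k))-F(x^*)$. By (6) and balance, $\dot F\le-\delta^2/C$. Hence $F_k\ge0$ and $\varepsilon_k^2\le C(F_k-F_{k+B})$.

Apply (1) at the points $x_i^*$, and let $v^*$ be their common rotated projection vector. The weighted sum of the linear terms is $\langle v^*,c(x(t_k))-c(x^*)\rangle=0$. For large $k$, therefore,
$$F_k\le\tfrac12e_k^2\le C\varepsilon_k^2\le C(F_k-F_{k+B}).$$
So $F_k$ decays geometrically, and $\varepsilon_k$ and $e_k$ do too. By (7), $x(t)\to x^*$ exponentially. Finally, Lemma 1(b) gives $\Delta(t)\le C|x(t)-x^*|$ for large $t$. □

**Remark 3.** The two graph classes in Theorem 4 are those for which [1] treats the consistent case. The condition given there, $|c(x(0))|>\max_{p\in X}|p|$, implies $c(x(0))\notin K$. If $K$ is null, as it is for finite $X$, then a.e. initial state leads to the consistent case.

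**Remark 4.** We do not show that a particular prescribed pattern avoids the exceptional set. It does so with probability one after the $Q_i$ are perturbed by arbitrarily small independent random rotations that have densities. The exceptional initial states may depend on the switching signal, and the exponential rate may depend on the solution.

### C. Sampled Nearest Points

The failure in Theorem 2(ii) requires an agent to change its nearest point as quickly as the graph changes. Slow sampling prevents this.

Let each agent have its own sampling instants, starting at $0$. At each of them it stores any point $p_i\in P_X(x_i)$. Until the next one, it uses $g_i=x_i-p_i$ in the equation of (4).

**Theorem 5.** Suppose the sampling intervals of all agents have lengths in $[h_1,h_2]$, where $(n+1)(2T+4\tau)\le h_1\le h_2<\infty$. Then $|x(t)|_{\mathcal F}\to0$ for every compact target, pattern, UJSC digraph and initial state.

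*Proof:* The quantities $d_i=\frac12|g_i|^2$ satisfy (6) between samples and do not increase at a sample. The proof of Lemma 2 applies, with the variation-of-constants formula now giving an upper bound for $d(t)$. Hence $x$ is bounded and (7) holds.

Let $s_l\to\infty$ and $x(s_l)\to x^*$. By (7), $x\to x^*$ uniformly on $[s_l-h_2,s_l+h_1]$. The interval $[s_l,s_l+h_1)$ contains at most $n$ sampling instants. It therefore contains an open interval of length $2T+4\tau$ without samples, and that interval contains a window $J_{k_l}$.

On this window $\dot g_i=\dot x_i$, so $o_{k_l}\le C\varepsilon_{k_l}$. By (8), $\Delta(t_{k_l})\to0$. Each stored point $p_i(t_{k_l})$ is nearest to a position that tends to $x_i^*$. Along a subsequence it converges to some $p_i^*\in P_X(x_i^*)$, and the vectors $Q_i(x_i^*-p_i^*)$ coincide. Thus every limit point lies in $\mathcal F$. □

## IV. Examples

Identify $\mathbb R^2$ with $\mathbb C$ and let $X=\{-1,1\}$. Ties occur exactly on the imaginary axis. Both examples can be checked by hand.

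*Failure regardless of tie-breaking.* Take five agents and any pattern, normalized so that $Q_5=1$. Let $x_5=\iota+\xi_5$ with $\xi_5$ real. Then $v_5=\iota-1+\xi_5$ if $\xi_5>0$, and $v_5=\iota+1+\xi_5$ if $\xi_5<0$.

By Theorem 1(i), choose $z_i$ with $Q_iG(z_i)=\{\iota-1\}$ for $i=1,2$ and $Q_iG(z_i)=\{\iota+1\}$ for $i=3,4$. Put $x_i=z_i+Q_i^{-1}\xi_i$. For small real $\xi_i$ the nearest point does not change, so $v_i=\iota-1+\xi_i$ for $i=1,2$ and $v_i=\iota+1+\xi_i$ for $i=3,4$.

Start from $\xi=\mu(1,-1,-1,1,0)$ with $\mu>0$ small, and activate the following undirected edges periodically.

| Edge | Duration | $\xi/\mu$ at the end of the phase |
|---|---|---|
| $\{5,1\}$ | $\frac12\ln2$ | $(\frac34,-1,-1,1,\frac14)$ |
| $\{5,2\}$ | $\frac12\ln\frac53$ | $(\frac34,-\frac34,-1,1,0)$ |
| $\{5,3\}$ | $\frac12\ln2$ | $(\frac34,-\frac34,-\frac34,1,-\frac14)$ |
| $\{5,4\}$ | $\frac12\ln\frac53$ | $(\frac34,-\frac34,-\frac34,\frac34,0)$ |

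We have $\xi_5>0$ inside the first two phases and $\xi_5<0$ inside the last two. On the active edge $\{5,i\}$, system (5) therefore reduces to $\dot\xi_5=\xi_i-\xi_5=-\dot\xi_i$, which gives the table. Each period multiplies $\xi$ by $3/4$, so $v_3-v_1\to2$ and surrounding fails.

Ties occur only at isolated instants, so this is a solution for every tie-breaking rule. Thus the exceptional initial states in Theorem 4 cannot be removed, whatever the pattern.

*A spurious relaxed equilibrium.* Take two linked agents with $Q_1=1$, $Q_2=-1$, $x_1=\iota$ and $x_2=1-\iota$. The choices $g_1=\iota\in\operatorname{conv}G(x_1)$ and $g_2=-\iota$ give a stationary relaxed solution. Its distances to $X$ are $\sqrt2$ and $1$. Lemma 2 therefore fails for relaxed solutions, which is why Theorem 1(ii) is needed.

## V. Conclusion

We showed that the projection controller surrounds an arbitrary compact target, in any dimension $m\ge2$, for almost every pattern and initial state. This holds on fixed strongly connected digraphs and on undirected UJSC graphs, with exponential convergence in the consistent case. With at least three agents, convexity is exactly the condition under which switching admits no exceptional solutions. For general UJSC digraphs we obtained solutions that surround in time average, and a sampled controller that always approaches the set of formations.

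We did not prove almost-everywhere uniqueness on directed graphs. It also remains open whether, for almost every initial state, the time average in Theorem 3 can be replaced by a limit on unbalanced switching digraphs or for the exceptional patterns.
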